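\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\repu}{\mathsf{RePU}}
\newcommand{\sq}{\operatorname{sq}}

\title{Approximation of Besov Classes by Deep Rectifier Networks:\\
A Proof by Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ali and Nouy on the
$L^p$-approximation of Besov functions, on or above the critical embedding
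line, by ReLU and RePU networks. We cover the domain by $O(n)$ overlapping
cubes, each carrying a share of at most $1/n$ of the Besov norm, take one
polynomial per cube, and glue with a partition of unity that a network of
depth five computes exactly. Wavelets and $N$-term approximation theorems
are not needed, and one construction serves for all $0<p\leq\infty$. The
original statement admits two parameter regimes in which it is false. We
give counterexamples for these and prove it in all other cases.
\end{abstract}

\section{Introduction}\label{sec:intro}
How many non-zero weights does a neural network need to approximate a
function of given smoothness? For rectifier networks and the Besov scale,
Ali and Nouy \cite{AN} gave an upper bound that reaches the edge of the
Sobolev embedding. With $n$ weights, RePU networks approximate functions in
$B^\alpha_q(L^\tau)$ to order $n^{-\alpha/d}$ in $L^p$, even on the
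\emph{critical line} $\alpha/d=1/\tau-1/p$. ReLU networks attain every
smaller exponent.

On the critical line the embedding into $L^p$ is not compact. The target
may have essential features at arbitrarily fine scales, and the
approximation has to find them. This is the main difficulty of the theorem.

\subsection*{Contribution}
We resolve this difficulty with an elementary covering lemma. For
comparison, we first recall the existing arguments.

In \cite{AN}, the proof starts from biorthogonal spline wavelets, the
wavelet characterization of Besov spaces and the Jackson estimate for best
$N$-term approximation. These are quoted, with a separate result
\cite{DPY} for $p=\infty$ that is stated in \cite{AN} for $\alpha\geq d$.
The wavelets are then emulated by networks, and the accumulated error is
controlled by a bound on the coefficients.

In \cite{GKNV}, the approximation classes of networks were introduced and
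the case $\tau=p$ was treated. In \cite{Suzuki,DHP}, ReLU networks emulate
multilevel B-spline expansions. In \cite{Siegel,Yang}, multilevel piecewise
polynomials are combined with bit extraction, which gives faster rates for
very deep networks. The Besov estimates in these four works concern spaces
strictly above the critical line. In \cite{CDPX,Brudnyi}, the adaptive
dyadic partitions of \cite{BS} were extended to critical spaces. This
requires splitting a tree of cubes into chains and approximating on
differences of cubes, and the approximants are discontinuous.

In this work, the cubes are allowed to overlap, so that neither trees nor
expansions are needed. The approximant has the form $\sum_i\psi_iP_i$, and
its error is a sum of $O(n)$ local errors with a common bound and bounded
overlap. We quote two classical facts about function spaces: Whitney's
inequality on a single cube, and the extension theorem that \cite{AN} also
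uses. Neither concerns nonlinear approximation. Even the embedding into
$L^p$ is proved on the way.

The ingredients have well-known origins. Selecting cubes of equal mass by
Besicovitch's covering argument is Rozenblum's device from spectral theory
\cite{Roz}. Solomyak \cite{Sol} applied it to piecewise polynomial
approximation in a limiting Sobolev embedding. Controlling local errors by
a set function goes back to \cite{BS}; see \cite{Brudnyi} for critical
Besov spaces. Our local estimate combines dyadic telescoping as in
\cite{DP} with Hedberg's pointwise trick \cite{Hedberg}. The networks for
products, steps and cut-offs follow \cite{Yarotsky,GKNV}. What we add is
the observation that such a covering carries an exact network partition of
unity of linear size and constant depth, however much the sizes of its
cubes differ, and that this yields the whole theorem.

\subsection*{Outline}
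Sections~\ref{sec:nn} and~\ref{sec:app} fix the setting, and
Section~\ref{sec:main} lists the hypotheses and the rates.
Section~\ref{sec:prelim} builds two networks. Section~\ref{sec:besov}
contains the local estimate and the covering. In Section~\ref{sec:optimal}
these are combined to prove the main result, Theorem~\ref{thm:main}. The
counterexamples come last and are not part of the proof.

\subsection*{Notation and Terminology}
We write $A\lesssim B$ if $A\leq CB$, where $C$ depends only on the
dimension, the domain and the fixed exponents. The letter $c$ stands for an
absolute constant. Cubes are axis-parallel, $|Q|$ is the volume of $Q$, and
$Q(x,t):=\{y:|y-x|_\infty<t\}$. By $\lambda Q$ we mean $Q$ dilated by
$\lambda$ about its center. Domains are open and connected.

Given $\alpha>0$, we put $m:=\lfloor\alpha\rfloor+1$ and let $\PP$ be the
polynomials on $\R^d$ of total degree less than $m$. As $\PP$ has finite
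dimension, scaling gives
\begin{equation}\label{eq:poly}
  \|P\|_{L^s(Q)}\lesssim|Q|^{1/s-1/s'}\|P\|_{L^{s'}(Q)},
  \qquad P\in\PP,\quad 0<s,s'\leq\infty .
\end{equation}

\subsection{Neural Networks}\label{sec:nn}
We use the network model of \cite{GKNV,AN}. Fix $r\in\N$ and let
$\rho(t):=\max\{0,t\}^r$. This is the ReLU for $r=1$ and a RePU for
$r\geq2$. A network of depth $L$ consists of $L$ affine maps, separated by
hidden layers in which each neuron applies either $\rho$ or the identity.
Its \emph{weights} are the non-zero entries of the $L$ matrices, and their
magnitude is unrestricted. Weight counts add when networks are composed or
run in parallel. Carrying a value forward costs one weight per layer.

\subsection{Approximation Classes}\label{sec:app}
For $f\in L^p(\Omega)$, let $E_n(f)$ be the infimum of
$\|f-g\|_{L^p(\Omega)}$ over all networks $g:\R^d\to\R$ with at most $n$
weights. The class $A^s_{\bar q}(L^p(\Omega),\repu^r)$ consists of the $f$
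for which
\[
  \|f\|_{A^s_{\bar q}}:=
  \Big(\sum_{n\geq1}[n^sE_n(f)]^{\bar q}\,\frac1n\Big)^{1/\bar q}<\infty .
\]
For quasi-normed spaces $Y\hookrightarrow X$ and $0<\vartheta<1$, the real
interpolation space $(X,Y)_{\vartheta,\bar q}$ has the quasi-norm
\[
  \|f\|_X+\Big(\int_0^\infty[t^{-\vartheta}K(f,t)]^{\bar q}
  \frac{\mathrm{d}t}{t}\Big)^{1/\bar q},\qquad
  K(f,t):=\inf_{f=f_0+f_1}\big(\|f_0\|_X+t\|f_1\|_Y\big).
\]
Here and below, an infinite exponent means a supremum.

\subsection{Main Result}\label{sec:main}
Throughout, $\alpha>0$ and
\begin{equation}\label{eq:par}
  0<q\leq\tau\leq p\leq\infty,\qquad
  \sigma:=\frac\alpha d-\frac1\tau+\frac1p\geq0 .
\end{equation}
The domain $\Omega\subset\R^d$ is an $(\varepsilon,\delta)$-domain
\cite{Jones} if $\tau\leq1$. If $\tau>1$, it is a Lipschitz domain, i.e.,
minimally smooth in the sense of \cite{Stein}. Both classes contain $\R^d$.
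These are the hypotheses of \cite[Theorem~4.3]{AN}, which moreover asks for
$p>1$. Two conditions have to be added.

\begin{assumption}[Admissibility]\label{ass}\leavevmode
\begin{enumerate}[label=\textup{(R\arabic*)}]
  \item\label{R1} If $\sigma>0$, then $\Omega$ is bounded.
  \item\label{R2} If $\sigma=0$ and $p=\infty$, then $q\leq1$.
\end{enumerate}
\end{assumption}

Whenever one of them is violated, the conclusion of the theorem is false,
for ReLU and RePU networks alike (Proposition~\ref{prop:nec}). Thus we
prove the theorem for every choice of $\Omega,\alpha,\tau,q,p$ for which it
holds. Table~\ref{tab} shows what the construction achieves. It includes
the depth bounds of \cite{AN}, and the depth does not grow with $d$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Activation & $L^p$-Error & Weights & Depth\\
\midrule
RePU, $r\geq2$ & $O(n^{-\alpha/d})$ & $O(n)$ & $c\log(\alpha+2)$\\
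ReLU, $r=1$ & $O(n^{-\alpha/d})$ & $O(n\log(n+1))$ &
$c\,[1+(\alpha/d+1/p)\log n]\log(\alpha+2)$\\
\bottomrule
\end{tabular}
\caption{Approximation of the unit ball of $B^\alpha_q(L^\tau(\Omega))$,
see Lemma~\ref{lem:direct}.}
\label{tab}
\end{table}

\section{Preliminaries on Rectifier Networks}\label{sec:prelim}
We need two networks. The first is standard. It multiplies a polynomial by
a number.

\begin{lemma}[Polynomials \cite{Yarotsky,GKNV}]\label{lem:poly}
Let $Q$ be a cube, $P\in\PP$ and $k\in\N$. There is a network
$H:\R\times\R^d\to\R$ with $H(0,x)=0$ for all $x\in\R^d$ and
\[
  |H(t,x)-tP(x)|\lesssim4^{-k}\|P\|_{L^\infty(Q)},
  \qquad t\in[0,1],\ x\in Q .
\]
\begin{enumerate}[label=\textup{(\roman*)}]
  \item For $r\geq2$, it has $O(1)$ weights and depth at most $c\log(m+1)$.
  \item For $r=1$, it has $O(k)$ weights and depth at most $ck\log(m+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
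After an affine change of variables, $Q=(-1,1)^d$ and the coefficients of
$P$ are $\lesssim\|P\|_{L^\infty(Q)}$. Each monomial of $tP(x)$ has at most
$m$ factors, one of which is $t$. We evaluate it by a binary tree of
multiplications.

For $r\geq2$, we have $u^r=\rho(u)+(-1)^r\rho(-u)$, and $u^2$ is a linear
combination of $u^r,(u+1)^r,\ldots,(u+r)^r$. So one hidden layer computes
$uv=\frac14[(u+v)^2-(u-v)^2]$ exactly.

For $r=1$, let $T(u):=2\rho(u)-4\rho(u-\frac12)$ and
$\sq(u):=u-\sum_{j=1}^k4^{-j}T^{\circ j}(u)$. On $[0,1]$, this is the
piecewise linear interpolant of $u^2$ with mesh size $2^{-k}$
\cite{Yarotsky}. We replace $uv$ by
$\sq(|u+v|/2)-\sq(|u-v|/2)$, which takes $O(k)$ weights and layers. This
function vanishes whenever $uv=0$. It maps $[-1,1]^2$ to $[-1,1]$ and is
within $4^{-k}$ of $uv$ there. Hence the errors in a tree add up to at most
$m4^{-k}$.
\end{proof}

The second network is a partition of unity. The usual normalization
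$\chi_i/\sum_j\chi_j$ needs a division, so we telescope instead. We call a
family of cubes \emph{$J$-colored} if each has a color in $\{1,\ldots,J\}$
and cubes of the same color are disjoint.

\begin{lemma}[Partition of Unity]\label{lem:pou}
Let $Q_1,\ldots,Q_N$ be $J$-colored open cubes that cover a compact set
$D$. There is a network of depth five with $O(JN)$ weights whose outputs
$\psi_1,\ldots,\psi_N$ satisfy
\[
  \psi_i\geq0,\qquad\psi_i=0\text{ outside }Q_i,\qquad
  \sum_i\psi_i\leq1,\qquad\sum_i\psi_i=1\text{ on }D .
\]
\end{lemma}

\begin{proof}
By compactness, the cubes $\lambda Q_i=\prod_l(a_{il},b_{il})$ still cover
$D$ for some $\lambda<1$. If $M$ is large, then
\[
  \chi_i(x):=r\,\rho\Big(1-M\sum_{l=1}^d
  \big[\rho(x_l-b_{il})+\rho(a_{il}-x_l)\big]\Big)\geq0
\]
equals $r$ on $\lambda Q_i$ and vanishes outside $Q_i$. The function
$S(t):=\frac1{r!}\sum_{j=0}^r(-1)^j\binom rj\rho(t-j)$ is the distribution
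function of a sum of $r$ independent uniform variables on $[0,1]$. So it is
nondecreasing, $S(0)=0$, and $S(t)=1$ for $t\geq r$. Let $X_\kappa$ be the
sum of all $\chi_i$ of color less than $\kappa$. If $Q_i$ has color
$\kappa$, put
\[
  \psi_i:=S(X_\kappa+\chi_i)-S(X_\kappa).
\]
This is nonnegative and vanishes outside $Q_i$. At any point, at most one
$\chi_i$ of color $\kappa$ is non-zero, so the $\psi_i$ of this color sum
to $S(X_{\kappa+1})-S(X_\kappa)$. Therefore
$\sum_i\psi_i=S(\sum_i\chi_i)$, which is at most $1$ and equals $1$ on $D$.

Two hidden layers compute the $\chi_i$, the third forms the $X_\kappa$, and
the fourth evaluates the terms of $S$. The third has $O(JN)$ weights and
every other layer has $O(N)$.
\end{proof}

\section{Besov Spaces and Coverings}\label{sec:besov}
In this section, we attach to a Besov function a measure that bounds its
polynomial approximation error on every cube. We then cover by cubes on
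which this measure is small.

\subsection{Besov Spaces}
Let $\Delta_h^mf(x):=\sum_{j=0}^m(-1)^{m-j}\binom mjf(x+jh)$ if all the
points $x+jh$ lie in $\Omega$, and $\Delta_h^mf(x):=0$ otherwise. With
$\omega_m(f,t)_\tau:=\sup_{|h|_2\leq t}\|\Delta^m_hf\|_{L^\tau(\Omega)}$,
the quasi-norm of $B^\alpha_q(L^\tau(\Omega))$ is
\begin{equation}\label{eq:besov}
  \|f\|_{L^\tau(\Omega)}+
  \Big(\int_0^1[t^{-\alpha}\omega_m(f,t)_\tau]^q
  \frac{\mathrm{d}t}{t}\Big)^{1/q}.
\end{equation}
These are the two facts that we quote. The first is the only property of
the boundary of $\Omega$ that the proof uses.

\begin{theorem}[Extension \cite{DS84,DS93}]\label{thm:ext}
For $\Omega$ as in Section~\ref{sec:main}, every
$f\in B^\alpha_q(L^\tau(\Omega))$ is the restriction of some $\tilde f$
with $\|\tilde f\|_{B^\alpha_q(L^\tau(\R^d))}\lesssim
\|f\|_{B^\alpha_q(L^\tau(\Omega))}$.
\end{theorem}

\begin{theorem}[Whitney's Inequality]\label{thm:whitney}
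Let $0<\tau\leq\infty$ and $f\in L^\tau(\R^d)$. For every cube $Q$ of side
$\ell$ there is $P_Q\in\PP$ with
\[
  \|f-P_Q\|_{L^\tau(Q)}\leq C(d,m,\tau)
  \Big(\ell^{-d}\int_{|h|_\infty\leq\ell}
  \|\Delta^m_hf\|_{L^\tau(Q)}^\tau\dd h\Big)^{1/\tau}.
\]
\end{theorem}

For this averaged form see \cite[Section~2]{DP}; it is also recorded in
\cite[(2.13)]{Tyulenev}. We upgrade it from $L^\tau$ to $L^p$.

\begin{lemma}[Local Estimate]\label{lem:local}
Assume \eqref{eq:par} and \ref{R2}, and let
$\|f\|_{B^\alpha_q(L^\tau(\R^d))}\leq1$. There is an absolutely continuous
measure $\mu$ with $\mu(\R^d)\leq1$ such that, for every cube $Q$,
\begin{equation}\label{eq:local}
  \|f-P_Q\|_{L^p(Q)}\lesssim|Q|^\sigma\mu(Q)^{1/\tau},
\end{equation}
where $\mu(Q)^{1/\infty}:=1$. Moreover $\|f\|_{L^p(\R^d)}\lesssim1$, and if
$\tau<\infty$, then $\|f\|_{L^p(\R^d\setminus Q(0,t))}\to0$ as
$t\to\infty$.
\end{lemma}

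\begin{proof}
Since $\omega_m(f,t)_\tau$ is monotone in $t$ and $\lesssim1$, the sequence
$(2^{j\alpha}\omega_m(f,\sqrt d\,2^{-j})_\tau)_{j\in\Z}$ has $\ell^q$-norm
$\lesssim1$. If $\tau=\infty$, then $p=\infty$ and $\sigma=\alpha/d$, and
Theorem~\ref{thm:whitney} gives the claim with $\mu=0$. For $\tau<\infty$,
define
\[
  F_j(x):=2^{j\alpha}\Big(2^{jd}\int_{|h|_\infty\leq2^{-j}}
  |\Delta_h^mf(x)|^\tau\dd h\Big)^{1/\tau},\qquad
  a_j:=\|F_j\|_{L^\tau(\R^d)},
\]
and $\mathrm{d}\mu:=\sum_{j\in\Z}a_j^{q-\tau}F_j^\tau\dd x$, omitting the
terms with $a_j=0$. By Fubini's theorem,
$\mu(\R^d)=\sum_ja_j^q\lesssim1$. This suffices, as $\mu$ may be divided by
a constant at the end.

Fix a cube $Q$, with side in $(2^{-j_0-1},2^{-j_0}]$. Put
$b_j:=\|F_j\|_{L^\tau(Q)}$ and $b:=\|(b_j)\|_{\ell^q}$. Since $q\leq\tau$,
H\"older's inequality gives
\[
  b^q=\sum_ja_j^q(b_j/a_j)^q\leq
  \Big(\sum_ja_j^q\Big)^{1-q/\tau}\mu(Q)^{q/\tau}\lesssim\mu(Q)^{q/\tau}.
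\]
So it is enough to show $\|f-P_Q\|_{L^p(Q)}\lesssim|Q|^\sigma b$.

For $j\geq j_0$, split $Q$ into $2^{(j-j_0)d}$ congruent cubes $R$ and let
$f_j:=P_R$ on each $R$. By Theorem~\ref{thm:whitney},
$\|f-f_j\|_{L^\tau(Q)}\lesssim2^{-j\alpha}b_j$. Hence
$f-P_Q=\sum_{j\geq j_0}u_j$ almost everywhere on $Q$, where
$u_j:=f_{j+1}-f_j$. As $F_{j+1}\lesssim F_j$, also
$\|u_j\|_{L^\tau(Q)}\lesssim2^{-j\alpha}b_j$. Applying \eqref{eq:poly} to
each polynomial piece of $u_j$ and using $\ell^\tau\subset\ell^s$, we get
\begin{equation}\label{eq:uj}
  \|u_j\|_{L^s(Q)}\lesssim2^{jd(1/\tau-1/s)-j\alpha}\,b_j,
  \qquad\tau\leq s\leq\infty .
\end{equation}
For $s=p$ the bound is $2^{-jd\sigma}b_j$. If $\sigma>0$, we sum a
geometric series (of $p$-th powers if $p<1$). If $\sigma=0$ and $p=\infty$,
we use $\sum_jb_j\leq b$, which holds by \ref{R2}.

If $\sigma=0$ and $p<\infty$, we sum pointwise. The function
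$G:=\sup_j2^{j\alpha}|u_j|$ satisfies
$\|G\|_{L^\tau(Q)}^\tau\lesssim\sum_jb_j^\tau\leq b^\tau$. By
\eqref{eq:uj} with $s=\infty$,
\[
  |f-P_Q|\lesssim\sum_{j\in\Z}\min\{2^{jd/p}b,\;2^{-j\alpha}G\}
  \lesssim b^{1-\tau/p}G^{\tau/p},
\]
because the two geometric sequences cross at $2^{jd/\tau}=G/b$. The right
side has $L^p(Q)$-norm $\lesssim b$. This proves \eqref{eq:local}.

Finally, on a unit cube, \eqref{eq:local} and \eqref{eq:poly} give
$\|f\|_{L^p(Q)}\lesssim\mu(Q)^{1/\tau}+\|f\|_{L^\tau(Q)}$. As $Q$ runs over
the integer grid, the right side has $\ell^\tau$-norm $\lesssim1$. Both
remaining claims follow from $\ell^\tau\subset\ell^p$.
\end{proof}

\subsection{Coverings}
All the adaptivity of the method lies in the next lemma, a version of the
covering in \cite{Roz,Sol}. For cubes, Besicovitch's argument is short
enough to be given in full.

\begin{lemma}[Covering]\label{lem:cover}
Let $\mu$ be an absolutely continuous measure with $\mu(\R^d)\leq1$, let
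$D$ be a closed cube and $n\in\N$. Then $D$ is covered by a
$(4^d+1)$-colored family of $N\leq(4^d+2^d)n$ open cubes $Q_i$ with
\[
  \mu(Q_i)\leq1/n,\qquad|Q_i|\leq|D|/n .
\]
\end{lemma}

\begin{proof}
Let $\nu(Q):=\mu(Q)+|Q|/|D|$. For each $x$ there is a unique $t(x)>0$ with
$\nu(Q(x,t(x)))=1/n$. The function $t$ is $1$-Lipschitz, since
$Q(x,s)\subset Q(y,s+|x-y|_\infty)$. As long as the compact set
$D\setminus(Q_1\cup\dots\cup Q_{i-1})$ is not empty, choose a point $x_i$
in it that maximizes $t$, and put $Q_i:=Q(x_i,t(x_i))$. Then
\begin{equation}\label{eq:sep}
  |x_i-x_j|_\infty\geq t(x_i)\geq t(x_j),\qquad i<j .
\end{equation}

Let $y\in Q_i\cap Q_j$ with $i<j$. If $x_i-y$ and $x_j-y$ were in the same
closed orthant, we would have
$|x_i-x_j|_\infty\leq\max\{|x_i-y|_\infty,|x_j-y|_\infty\}<t(x_i)$,
contrary to \eqref{eq:sep}. So no point lies in more than $2^d$ cubes. All
cubes lie in $2D$, because $|Q_i|\leq|D|$. After $N$ steps we therefore
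have $N/n\leq2^d\nu(2D)\leq2^d(1+2^d)$. Thus the process stops within the
stated number of steps, and $D$ is then covered.

Fix $j$. For $\lambda<1$ close to $1$, every earlier cube that meets $Q_j$
also meets $\lambda Q_j$. Being larger than $\lambda Q_j$, it contains one
of the $2^d$ vertices of $\lambda Q_j$. So at most $4^d$ earlier cubes meet
$Q_j$, and we can color the cubes in order with $4^d+1$ colors.
\end{proof}

\section{Rectifier Approximation of Smoothness Classes}\label{sec:optimal}
It remains to glue the local polynomials. We abbreviate
$B:=B^\alpha_q(L^\tau(\Omega))$.

\begin{lemma}[Direct Estimates]\label{lem:direct}
Under the hypotheses of Section~\ref{sec:main}, including
Assumption~\ref{ass}, we have $B\hookrightarrow L^p(\Omega)$. For every
$f\in B$ and $n\in\N$ there is a compactly supported network $g$, with
weights and depth as in Table~\ref{tab}, such that
\[
  \|f-g\|_{L^p(\Omega)}\lesssim n^{-\alpha/d}\|f\|_B .
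\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:ext} and homogeneity, we may assume that $f$ is defined
on $\R^d$ and has quasi-norm one there. Lemma~\ref{lem:local} gives the
embedding and a measure $\mu$. Choose a closed cube $D$ with
\[
  |D|^\sigma\lesssim1,\qquad
  \|f\|_{L^p(\Omega\setminus D)}\leq n^{-\alpha/d}.
\]
If $\sigma>0$, a fixed cube containing $\Omega$ will do, by \ref{R1}. If
$\sigma=0$, then $\tau<\infty$, and any large enough cube centered at $0$
will do.

Take the cubes $Q_1,\ldots,Q_N$ of Lemma~\ref{lem:cover} and the functions
$\psi_i$ of Lemma~\ref{lem:pou}. By \eqref{eq:local}, the polynomials
$P_i:=P_{Q_i}$ satisfy
\[
  \|f-P_i\|_{L^p(Q_i)}\lesssim n^{-\sigma-1/\tau}=n^{-\alpha/d-1/p}=:\eta ,
\]
and by \eqref{eq:poly},
$|Q_i|^{1/p}\|P_i\|_{L^\infty(Q_i)}\lesssim\|f\|_{L^p(Q_i)}+\eta\lesssim1$.
Let $k\geq1$ be the least integer with $4^{-k}\leq\eta$, let $H_i$ be the
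network of Lemma~\ref{lem:poly} for $Q_i,P_i,k$, and set
\[
  g(x):=\sum_{i=1}^NH_i(\psi_i(x),x).
\]
This is the partition network followed by the $H_i$ in parallel. Since
$N\lesssim n$ and $k\leq1+(\alpha/d+1/p)\log n$, its weights and depth are
as claimed.

The error is $f-g=(1-\sum_i\psi_i)f+\sum_ie_i$, where
\[
  e_i:=\psi_i(f-P_i)+\big(\psi_iP_i-H_i(\psi_i,\cdot)\big).
\]
Each $e_i$ vanishes outside $Q_i$, and
$\|e_i\|_{L^p}\lesssim\eta+4^{-k}|Q_i|^{1/p}\|P_i\|_{L^\infty(Q_i)}
\lesssim\eta$. Cubes of one color are disjoint, and there are $4^d+1$
colors. Hence
\[
  \|f-g\|_{L^p(\Omega)}\lesssim\|f\|_{L^p(\Omega\setminus D)}+N^{1/p}\eta
  \lesssim n^{-\alpha/d}.\qedhere
\]
\end{proof}

The theorem of Ali and Nouy follows.

\begin{theorem}[Direct Embeddings]\label{thm:main}
Let $\alpha>0$, $0<q\leq\tau\leq p\leq\infty$ and
$\alpha/d\geq1/\tau-1/p$. Let $\Omega$ be an
$(\varepsilon,\delta)$-domain if $\tau\leq1$ and a Lipschitz domain if
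$\tau>1$, and let Assumption~\ref{ass} hold. Then
\begin{align}
  B^\alpha_q(L^\tau(\Omega))&\hookrightarrow
  A^{\beta/d}_\infty(L^p(\Omega),\repu^r),\label{eq:emb1}\\
  (L^p(\Omega),B^\alpha_q(L^\tau(\Omega)))_{\theta/\beta,\bar q}
  &\hookrightarrow A^{\theta/d}_{\bar q}(L^p(\Omega),\repu^r)
  \label{eq:emb2}
\end{align}
for all $0<\theta<\beta$ and $0<\bar q\leq\infty$, in the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
  \item $r\geq2$ and $\beta=\alpha$;
  \item $r=1$ and every $0<\beta<\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the network of Lemma~\ref{lem:direct} has at most
$Cn^{\alpha/\beta}$ weights. Given a budget of $w\geq C$ weights, take
$n:=\lfloor(w/C)^{\beta/\alpha}\rfloor$. For $w<C$ take the zero network.
This gives $E_w(f)\lesssim w^{-\beta/d}\|f\|_B$, which is \eqref{eq:emb1}.

If $f=f_0+f_1$, then $E_w(f)\lesssim\|f_0\|_{L^p(\Omega)}+E_w(f_1)$. Thus
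$E_w(f)\lesssim K(f,w^{-\beta/d})$. Since
$K(f,\lambda t)\leq\max\{1,\lambda\}K(f,t)$, we may compare the sum over
$w$ with an integral and substitute $t=w^{-\beta/d}$:
\[
  \sum_{w\geq1}[w^{\theta/d}E_w(f)]^{\bar q}\,\frac1w\lesssim
  \int_0^1[t^{-\theta/\beta}K(f,t)]^{\bar q}\frac{\mathrm{d}t}{t}.
\]
The same holds with suprema for $\bar q=\infty$. This is \eqref{eq:emb2}.
\end{proof}

We close by showing that Assumption~\ref{ass} cannot be weakened.

\begin{proposition}[Necessity]\label{prop:nec}
If \ref{R1} or \ref{R2} fails and the other hypotheses of
Theorem~\ref{thm:main} hold, then both of its parts are false. More
precisely, for any $r$, the embedding \eqref{eq:emb1} fails
\begin{enumerate}[label=\textup{(\alph*)}]
  \item for all $\beta>d(1/\tau-1/p)$, if $\Omega$ is unbounded;
  \item for all $\beta>0$, if $\sigma=0$, $p=\infty$ and $q>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
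(a) Lipschitz domains are $(\varepsilon,\delta)$-domains. In such a domain,
points $x,y$ at distance $\delta$ are joined by a path on which
$\operatorname{dist}(z,\partial\Omega)\geq
\varepsilon\min\{|z-x|_2,|z-y|_2\}$. So every $x\in\Omega$ is at distance
$\delta/2$ from the center of a ball of radius $\varepsilon\delta/2$ in
$\Omega$. Hence there is a cube $U$ such that $\Omega$ contains infinitely
many disjoint translates $z_k+2U$. Take $\phi\in C_c^\infty(2U)$ with
$\phi=1$ on $U$.

Fix $n$ and put $M:=4n+4$. For $I\subset\{1,\ldots,L\}$ with $\#I=M$, let
$f_I:=\sum_{k\in I}\phi(\cdot-z_k)$. The difference $\Delta_h^mf_I$ is
$O(|h|_2^m)$ and has support of measure $O(M)$, so
$\|f_I\|_B\lesssim M^{1/\tau}$. We claim that, for large $L$, some $I$
satisfies
\begin{equation}\label{eq:lower}
  E_n(f_I)\geq\tfrac12(M|U|/4)^{1/p}.
\end{equation}
Then $E_n(f_I)\gtrsim n^{1/p-1/\tau}\|f_I\|_B$, which proves (a).

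Suppose instead that every $f_I$ has an approximant $g_I$ with at most $n$
weights and error below the right side of \eqref{eq:lower}. For $y\in U$,
let $I_y:=\{k\leq L:g_I(z_k+y)>1/2\}$. If $k\in I\triangle I_y$, then
$|f_I-g_I|\geq1/2$ at $z_k+y$. By Chebyshev's inequality, the mean of
$\#(I\triangle I_y)$ over $y\in U$ is at most $M/4$; it is zero if
$p=\infty$. So there is one $y$ such that $\#(I\triangle I_y)\leq M/2$ for
at least half of the sets $I$.

We count the possible sets $I_y$. Neurons without incoming weights are
constant and can be absorbed in the biases. The networks with at most $n$
weights therefore form finitely many families with at most $2n+1$ real
parameters each. Listing the possible sets of active neurons shows that the
condition $g(z_k+y)>1/2$ is decided by the signs of at most $C_n$
polynomials of degree at most $C_n$ in the parameters. By Warren's theorem
\cite{Warren}, in the form of \cite{GJ}, $s$ polynomials of degree at most
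$e$ in $v\leq s$ variables have at most $(ces/v)^v$ sign vectors in
$\{-1,0,1\}^s$. So there are at most $C_n'L^{2n+1}$ sets $I_y$, and
\[
  \frac12\binom LM\leq C_n'L^{2n+1}(L+1)^{M/2}.
\]
The left side has degree $M$ in $L$ and the right side has degree $M-1$.
This is a contradiction for large $L$.

(b) This is the classical failure of the embedding into $L^\infty$. Here
$\alpha=d/\tau$ and $\tau\geq q>1$. We may assume that $\Omega$ contains a
cube $U$ centered at $0$. Take $\phi\in C_c^\infty(U)$ with $\phi(0)=1$,
and let $f_J:=\sum_{j=1}^J\phi(2^j\cdot)$. The quantity
\[
  2^{k\alpha}\omega_m(\phi(2^j\cdot),2^{-k})_\tau\lesssim
  2^{(k-j)\alpha}\min\{1,2^{(j-k)m}\}
\]
decays geometrically in $|j-k|$, so $\|f_J\|_B\lesssim J^{1/q}$ by Young's
inequality. But $f_J(0)=J$, $f_J$ vanishes outside $\frac12U$, and a
network with at most one weight is affine. Hence $E_1(f_J)\geq J/2$. As
$f_J$ is smooth, restricting to continuous functions does not help.
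\end{proof}

On an unbounded domain with $\sigma>0$ and $\tau<p$, the conclusions of
Theorem~\ref{thm:main} do hold with $\alpha$ replaced by
$\alpha^*:=d(1/\tau-1/p)$ in (i) and (ii). Indeed, $B$ embeds into the
critical space $B^{\alpha^*}_{\min\{1,\tau\}}(L^\tau(\Omega))$. By (a), no
larger exponent is possible.

\begin{remark}[Semi-Norm in the $K$-Functional]
The $K$-functional in \cite{AN} is written with a quasi-semi-norm on $Y$.
Suppose that this is read as the second term $|\cdot|_B$ of
\eqref{eq:besov}. For bounded $\Omega$, we have
$\|f_1\|_{L^\tau}\lesssim\|f\|_{L^p}+\|f_0\|_{L^p}$. So for $t\leq1$ the
two $K$-functionals are equivalent up to a term $t\|f\|_{L^p}$, and the
interpolation spaces coincide. For $\Omega=\R^d$ and $\sigma=0$, the full
quasi-norm is needed. For $f\in C_c^\infty(\R^d)$, the dilates
$\lambda^{-d/p}f(\cdot/\lambda)$ have the same $L^p$-norm and the same
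$E_n$ as $f$, while their semi-norms are $O(\lambda^{\alpha-m})$. Letting
$\lambda\to\infty$, the semi-norm version of \eqref{eq:emb2} would give
$E_n(f)\lesssim n^{-\theta/d}\|f\|_{L^p}$, contrary to \eqref{eq:lower}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AN}
M.~Ali and A.~Nouy, \emph{Approximation of smoothness classes by deep
rectifier networks}, SIAM J. Numer. Anal., 59 (2021), pp.~3032--3051;
arXiv:2007.15645.

\bibitem{BS}
M.~Sh.~Birman and M.~Z.~Solomyak, \emph{Piecewise-polynomial approximations
of functions of the classes $W^\alpha_p$}, Math. USSR-Sb., 2 (1967),
pp.~295--317.

\bibitem{Brudnyi}
Yu.~Brudnyi, \emph{Nonlinear piecewise polynomial approximation and
multivariate $BV$ spaces of a Wiener--L.~Young type.~I}, arXiv:1511.03971
(2015).

\bibitem{CDPX}
A.~Cohen, R.~DeVore, P.~Petrushev, and H.~Xu, \emph{Nonlinear approximation
and the space $BV(\R^2)$}, Amer. J. Math., 121 (1999), pp.~587--628.

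\bibitem{DHP}
R.~DeVore, B.~Hanin, and G.~Petrova, \emph{Neural network approximation},
Acta Numer., 30 (2021), pp.~327--444.

\bibitem{DPY}
R.~A.~DeVore, P.~Petrushev, and X.~M.~Yu, \emph{Nonlinear wavelet
approximation in the space $C(\R^d)$}, in Progress in Approximation Theory,
Springer, 1992, pp.~261--283.

\bibitem{DP}
R.~A.~DeVore and V.~A.~Popov, \emph{Interpolation of Besov spaces}, Trans.
Amer. Math. Soc., 305 (1988), pp.~397--414.

\bibitem{DS84}
R.~A.~DeVore and R.~C.~Sharpley, \emph{Maximal functions measuring
smoothness}, Mem. Amer. Math. Soc., 47 (1984), no.~293.

\bibitem{DS93}
R.~A.~DeVore and R.~C.~Sharpley, \emph{Besov spaces on domains in $\R^d$},
Trans. Amer. Math. Soc., 335 (1993), pp.~843--864.

\bibitem{GJ}
P.~W.~Goldberg and M.~R.~Jerrum, \emph{Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers}, Machine
Learning, 18 (1995), pp.~131--148.

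\bibitem{GKNV}
R.~Gribonval, G.~Kutyniok, M.~Nielsen, and F.~Voigtlaender,
\emph{Approximation spaces of deep neural networks}, Constr. Approx., 55
(2022), pp.~259--367.

\bibitem{Hedberg}
L.~I.~Hedberg, \emph{On certain convolution inequalities}, Proc. Amer.
Math. Soc., 36 (1972), pp.~505--510.

\bibitem{Jones}
P.~W.~Jones, \emph{Quasiconformal mappings and extendability of functions
in Sobolev spaces}, Acta Math., 147 (1981), pp.~71--88.

\bibitem{Roz}
G.~V.~Rozenblum, \emph{Distribution of the discrete spectrum of singular
differential operators}, Dokl. Akad. Nauk SSSR, 202 (1972),
pp.~1012--1015.

\bibitem{Siegel}
J.~W.~Siegel, \emph{Optimal approximation rates for deep ReLU neural
networks on Sobolev and Besov spaces}, J. Mach. Learn. Res., 24 (2023);
arXiv:2211.14400.

\bibitem{Sol}
M.~Solomyak, \emph{Piecewise-polynomial approximation of functions from
$H^\ell((0,1)^d)$, $2\ell=d$, and applications to the spectral theory of
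the Schr\"odinger operator}, Israel J. Math., 86 (1994), pp.~253--275.

\bibitem{Stein}
E.~M.~Stein, \emph{Singular Integrals and Differentiability Properties of
Functions}, Princeton University Press, 1970.

\bibitem{Suzuki}
T.~Suzuki, \emph{Adaptivity of deep ReLU network for learning in Besov and
mixed smooth Besov spaces: optimal rate and curse of dimensionality}, in
International Conference on Learning Representations, 2019.

\bibitem{Tyulenev}
A.~I.~Tyulenev, \emph{Besov-type spaces of variable smoothness on rough
domains}, arXiv:1603.07841 (2016).

\bibitem{Warren}
H.~E.~Warren, \emph{Lower bounds for approximation by nonlinear manifolds},
Trans. Amer. Math. Soc., 133 (1968), pp.~167--178.

\bibitem{Yang}
Y.~Yang, \emph{On the optimal approximation of Sobolev and Besov functions
using deep ReLU neural networks}, arXiv:2409.00901 (2024).

\bibitem{Yarotsky}
D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU
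networks}, Neural Networks, 94 (2017), pp.~103--114.

\end{thebibliography}

\end{document}
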